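\documentclass{article}
\usepackage[a4paper,total={6.5in,8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz,subcaption}
\usepackage[numbers,sort,square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\env}{\mathcal{E}}
\newcommand{\cand}{\mathcal{C}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\doop}{\mathrm{do}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp doubly robust identification of treatment effects\\ with mediators and hidden confounders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data from several environments can reveal how to correct for confounding when the causal graph is unknown. The doubly robust guarantee of De Bartolomeis et al.\ needs three things: no mediators, an invariant treatment or outcome, and enough heterogeneity that every invariant regression is the causal one. We remove the first requirement and weaken the other two. We ask that the first edge of every causal path from treatment to outcome have an invariant endpoint with observed parents. Treatment and outcome may therefore both shift, and may share hidden confounders. Provided that only such nodes admit invariant conditionals, we determine the identified set of the average treatment effect exactly. If the treatment is not invariant, this set is a single point already with two environments, for almost every shift of the non-invariant mechanisms and without faithfulness. For discrete variables, a plug-in estimator attains the root-$n$ rate uniformly over invariant mechanisms bounded away from zero.
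\end{abstract}

\section{Introduction}

An observational study rarely comes with its causal graph. The analyst must then guess which covariates are confounders, which are consequences of the outcome, and which carry the effect of the treatment. A wrong guess produces a bias that more data will not remove. When the study is repeated across hospitals, regions or years, the conditional distributions that stay fixed can take the place of the guess.

De Bartolomeis, Kostin, Abad, Wang and Yang \cite{ramen} develop this idea into RAMEN. Their method looks for covariates given which either the treatment $T$ or the outcome $Y$ has an invariant conditional mean, and adjusts for them. Their main theorem asserts that the result is the average treatment effect (ATE) under three assumptions: there are no mediators; $T$ or $Y$ is invariant and has observed parents; and every invariant regression equals the regression on the true parents.

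\begin{figure}[t]
\tikzset{v/.style={circle,draw,thick,minimum size=0.8cm},s/.style={v,fill=green!20},h/.style={v,dashed}}
\begin{subfigure}[b]{0.48\textwidth}\centering
\begin{tikzpicture}[>=stealth,thick]
\node[v] (T) at (0,0) {$T$}; \node[s] (M) at (1.5,1.2) {$M$}; \node[s] (Y) at (3,0) {$Y$};
\path[->] (T) edge (M) (M) edge (Y) (T) edge (Y);
\end{tikzpicture}
\caption{Only the treatment shifts}\label{fig:a}
\end{subfigure}\hfill
\begin{subfigure}[b]{0.48\textwidth}\centering
\begin{tikzpicture}[>=stealth,thick]
\node[v] (T) at (0,0) {$T$}; \node[s] (M) at (1.7,0) {$M$}; \node[v] (Y) at (3.4,0) {$Y$};
\node[v] (X) at (1.7,1.25) {$X_1$}; \node[h] (U) at (1.7,2.5) {$U$};
\path[->] (T) edge (M) (M) edge (Y) (X) edge (T) (X) edge (M) (X) edge (Y)
(U) edge (X) (U) edge[bend right] (T) (U) edge[bend left] (Y);
\end{tikzpicture}
\caption{Only the mediator is invariant}\label{fig:b}
\end{subfigure}
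\caption{Two models covered by our results and not by \cite{ramen}. Green nodes keep their mechanism across environments, and the dashed node is hidden.}\label{fig:intro}
\end{figure}

Figure~\ref{fig:intro} shows what these assumptions leave out. In Figure~\ref{fig:a}, the outcome regression is invariant both with and without the mediator $M$, and only one of the two choices gives the ATE. In Figure~\ref{fig:b}, neither $T$ nor $Y$ is invariant and no adjustment set is valid. We show that one estimand recovers the ATE in both models, without being told the graph, the mediators, or the nodes that shift. The idea is to require double robustness of each causal \emph{edge} leaving the treatment, and to search over orders of the variables. Our contributions are as follows.

\begin{itemize}
\item We find the exact identified set of the ATE in the presence of mediators and hidden confounders, and hence a necessary and sufficient condition for identification (Theorem~\ref{thm:sharp}). The setting of RAMEN is a special case (Proposition~\ref{prop:ramen}), and our edge condition cannot be relaxed (Proposition~\ref{prop:nec}).
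\item We prove point identification whenever the treatment shifts and the observed invariances are not accidents of the particular shifts (Theorem~\ref{thm:point}). This holds almost surely with two environments that differ by an arbitrarily small random perturbation, with no faithfulness or parametric assumption (Proposition~\ref{prop:generic}).
\item For discrete variables, we give a finite-sample root-$n$ guarantee that needs no lower bound on the strength of the edges into invariant nodes (Theorem~\ref{thm:finite}).
\end{itemize}

\section{Related work}

Invariance across environments was first used to recover the causes of a response \cite{peters}, with later extensions to nonparametric conditional means \cite{gu} and latent parents \cite{borriero}. Shi et al.\ \cite{shi} and De Bartolomeis et al.\ \cite{ramen} use it to select adjustment sets, and both exclude mediators. The latter observe that mediators do no harm when $T$ is invariant, and report that their method fails when only $Y$ is. Kivva et al.\ \cite{kivva} allow hidden confounding, using higher moments in a linear model.

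When the graph is known, the weights we use are not new. Tian and Pearl \cite{tian} show that an effect is identified if the treatment has no bidirected path to its children, which extends the front-door criterion \cite{pearl}. Our formula is a version of the dual inverse probability weighting of Bhattacharya, Nabi and Shpitser \cite{bns}, with density ratios rewritten by Bayes' rule as is common in mediation analysis \cite{guonabi}. Its reading as an intervention on edges follows \cite{stt,fulcher}. Shah et al.\ \cite{shah} dispense with most of the graph but must be given the children of the treatment. What we add is that the environments determine the value of this formula, even when they determine neither the graph nor the mediators.

Counting the conditionals that shift is also an existing principle \cite{ghassami,perry}, as is searching over orders \cite{squires}. Under faithfulness conditions, one can learn an equivalence class of graphs \cite{mooij,jaber20}, then list the compatible effects \cite{ida} or test whether they are identified \cite{jaber19}. That route does not identify the effect in Figure~\ref{fig:b} (Section~\ref{sec:examples}). Among recent results, Montagna and Locatello \cite{montagna} recover the graph from three environments, but assume faithfulness, no hidden confounding, and a diffeomorphic model, which rules out a binary treatment. Mazaheri et al.\ \cite{mazaheri} relax faithfulness using hard interventions on known targets, again without hidden confounding. Our genericity argument descends from \cite{meek}; see also \cite{boeken}. Those works vary all mechanisms, whereas we leave the invariant ones arbitrary, so our models may be unfaithful.

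\section{Problem setting}

Let $\G$ be a directed acyclic graph whose nodes are real random variables: covariates $X=\{X_1,\dots,X_d\}$, hidden variables, a treatment $T\in\{0,1\}$, and a bounded outcome $Y$ that is not an ancestor of $T$. The observed nodes are $O=X\cup\{T,Y\}$, and $Z_S$ is the vector of the nodes in a set $S$. The set $\env$ of environments is finite, with $|\env|\ge2$. As in \cite{ramen}, the law $\PP^e$ is generated by equations
\[
V\leftarrow f_V(Z_{\pa(V)},\epsilon_V),
\]
with independent noises whose laws may depend on $e$. The \emph{mechanism} $k_V^e(\cdot\mid z_{\pa(V)})$ is the law of $f_V(z_{\pa(V)},\epsilon_V)$ in environment $e$. Every family of Markov kernels arises in this way: number the environments, take $\epsilon_V$ uniform on $(e-1,e)$, and build $f_V$ from conditional quantile functions. We say that \emph{overlap} holds if
\[
0<\PP^e(T=1\mid X)<1\quad\text{a.s., for all }e\in\env .
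\]

\subsection{Treatment effect identification}

The target is $\theta=(\theta^e)_{e\in\env}$, where $\theta^e=\E^e[Y^{\doop(T=1)}-Y^{\doop(T=0)}]$. The analyst chooses a set $\cand$ of nodes to be tested for invariance, with $\{T,Y\}\subseteq\cand\subseteq O$. The default is $\cand=O$, and RAMEN corresponds to $\cand=\{T,Y\}$.

\begin{definition}
Let $V\in\cand$ and $S\subseteq O\setminus\{V\}$. The pair $(V,S)$ is \emph{invariant} if one kernel is a version of the conditional law of $V$ given $Z_S$ in all environments. The node $V$ is \emph{stable} if its mechanisms depend only on its observed parents and $(V,\pa(V)\cap O)$ is invariant. For $V=Y$, these conditions are imposed only on the conditional mean and on the means of the mechanisms. We write $B$ for the unknown set of stable nodes.
\end{definition}

In this language, the assumptions of \cite{ramen} are the following.
\begin{itemize}
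\item[(R1)] No node is both a descendant of $T$ and an ancestor of $Y$.
\item[(R2)] For $V=T$ or for $V=Y$, all parents of $V$ are observed and $(V,\pa(V))$ is invariant.
\item[(R3)] If $V\in\{T,Y\}$, $Y\notin S$ and $(V,S)$ is invariant, then $\E^e[V\mid Z_S]=\E^e[V\mid Z_{\pa(V)}]$ a.s.\ for all $e$.
\end{itemize}
Under (R2), the minimizers of RAMEN are the sets $S\subseteq X$ for which $(T,S)$ or $(Y,S\cup\{T\})$ is invariant. Its estimand is the augmented inverse probability weighted functional for $S$, with the propensity score and outcome regression of the pooled population. We replace (R1) and (R2) by one weaker condition.

\begin{assumption}[Stable edges]\label{asm:edge}
Every edge $T\to V$ such that $V=Y$ or $V$ is an ancestor of $Y$ has a stable endpoint.
\end{assumption}

Under (R1) the only possible such edge is $T\to Y$, so (R1) and (R2) imply Assumption~\ref{asm:edge}. In general, it asks that either the treatment or its direct effects on the way to $Y$ be stable. All other nodes, including later mediators, may shift and may be confounded with the treatment.

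\section{Methodology}

We first define the estimand, then state what it identifies, and finally estimate it from samples. All proofs are in the appendix.

\subsection{Finding a valid order}

An \emph{order} is a total order $\prec$ on $O$ with $T\prec Y$. Let $S_V$ be the set of predecessors of $V$, and put
\[
B_\prec=\{V\in\cand:(V,S_V)\text{ is invariant}\},\qquad J(\prec)=|\cand\setminus B_\prec| .
\]
A \emph{minimizer} is an order that minimizes $J$. To attach an effect to an order, define
\[
\pi_t^e(S)=\PP^e(T=t\mid Z_{S\setminus\{T\}}),\qquad
\mu_t^e=\E^e[Y\mid Z_{S_Y\setminus\{T\}},T=t],\qquad
\rho_C^e(t)=\frac{\pi^e_t(S_C\cup\{C\})}{\pi_t^e(S_C)},
\]
where $C$ is a covariate with $T\prec C\prec Y$. For $D\subseteq O$, let $\widetilde Y_t=\mu_t^e$ if $Y\in D$ and $\widetilde Y_t=Y$ otherwise, and set
\begin{equation}\label{eq:psi}
\psi_t^e(\prec,D)=
\begin{cases}
\E^e\Big[\dfrac{Y\,\one\{T=t\}}{\pi_t^e(S_T)}\Big] & \text{if }T\in D,\\[3ex]
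\E^e\Big[\widetilde Y_t\displaystyle\prod_{C\in D:\ T\prec C\prec Y}\frac{\rho_C^e(t)}{\rho_C^e(T)}\Big] & \text{if }T\notin D.
\end{cases}
\end{equation}
The first line reweights the treatment. The second reweights the nodes of $D$ so that they respond as if the treatment were $t$. Under overlap both are well defined. Our estimand is
\[
\theta^e(\prec)=\psi_1^e(\prec,B_\prec)-\psi_0^e(\prec,B_\prec),\qquad
\Theta=\big\{(\theta^e(\prec))_{e\in\env}:\ \prec\text{ is a minimizer}\big\}.
\]
The finite set $\Theta$ depends only on the observed laws.

\subsection{Doubly robust identification guarantees}

Some link between invariance and stability is needed, since identical environments make every pair invariant. Condition (R3) restricts every invariant \emph{set}. We restrict only which \emph{nodes} have one.

\begin{assumption}[No spurious invariant node]\label{asm:node}
$B_\prec\subseteq B$ for every order $\prec$.
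\end{assumption}

Perry et al.\ \cite{perry} derive the analogous property from faithfulness when there is no hidden confounding. It allows a stable node to have many invariant sets with different regressions.

\begin{theorem}[Sharp doubly robust identification]\label{thm:sharp}
Suppose that overlap and Assumptions~\ref{asm:edge} and~\ref{asm:node} hold. Then $\theta\in\Theta$. Conversely, every element of $\Theta$ is the ATE vector of a model that satisfies the same three conditions and has the same observed laws. In particular, the ATE is identifiable under these conditions if and only if $\Theta$ is a single point.
\end{theorem}

The remaining guarantees use a regularity condition. A model has \emph{positive densities} if each node $V$ has a probability measure $\nu_V$, not a point mass, with respect to which all its mechanisms have strictly positive densities. We denote these densities by $k_V^e$ too, take $\nu_T$ uniform, and put $\nu=\bigotimes_V\nu_V$. Discrete and continuous variables are both allowed, and overlap follows.

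\begin{proposition}[RAMEN as a special case]\label{prop:ramen}
Let $\cand=\{T,Y\}$.
\begin{itemize}
\item[(i)] With positive densities, (R1)--(R3) imply Assumptions~\ref{asm:edge} and~\ref{asm:node}, after a change of mechanisms on null sets, and $\Theta=\{\theta\}$.
\item[(ii)] Assume only (R2) and the positivity condition of \cite{ramen}, namely $0<\PP^e(T=1\mid Z_S)<1$ a.s.\ for all $e$ and all minimizers $S$ of RAMEN. Then each element of $\Theta$ is the RAMEN estimand at one of its minimizers. Thus $\Theta=\{\theta\}$ whenever the conclusion of \cite[Theorem~1]{ramen} holds.
\end{itemize}
\end{proposition}

Overlap is stronger than the positivity condition in (ii). Some strengthening is needed in \cite{ramen} as well: Appendix~\ref{app:overlap} gives a model that satisfies all the stated hypotheses of their theorem but not its conclusion.

We next ask when $\Theta$ is a single point although (R3) fails. Assume positive densities, and let $H$ be the set of all nodes outside $B$, hidden ones included. Let $\Q_V$ be the set of all conditional densities $q_V(z_V\mid z_{\pa(V)})\ge0$ with respect to $\nu_V$. For $q\in\prod_{V\in H}\Q_V$, let $\PP_q^e$ be the law obtained from environment $e$ by replacing the mechanisms in $H$ with $q$.

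\begin{assumption}[Persistence]\label{asm:persist}
For every invariant pair $(V,S)$, the common conditional law of $V$ given $Z_S$ (the common conditional mean, if $V=Y$) remains valid under every $\PP_q^e$.
\end{assumption}

This excludes invariances that depend on the particular values of the shifting mechanisms. It permits all those caused by the graph or by cancellations among the stable mechanisms.

\begin{theorem}[Point identification]\label{thm:point}
Suppose that the model has positive densities and satisfies Assumptions~\ref{asm:edge} and~\ref{asm:persist}. Then Assumption~\ref{asm:node} holds. Moreover, $\theta^e(\prec)=\theta^e$ for every minimizer $\prec$ and every $e\in\env$ in each of the following cases:
\begin{itemize}
\item[(a)] $T$ is not stable;
\item[(b)] $T$ is stable, and its connected component in the subgraph induced by $B$ contains no covariate.
\end{itemize}
\end{theorem}

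In case (a), a minimizer may place a mediator after the outcome, or a child of the outcome before it. The theorem says that these errors cancel exactly. In case (b) the proviso cannot be deleted (Section~\ref{sec:examples}), and without it Theorem~\ref{thm:sharp} still gives the identified set.

Unlike (R3), persistence is typical whichever nodes are stable. Call a random element $q$ of $\Q_V$ \emph{diffuse} if $L(q)\neq0$ almost surely for every functional
\begin{equation}\label{eq:L}
L(q)=\int h(z_V,z_{\pa(V)})\,q(z_V\mid z_{\pa(V)})\,w(z_{\pa(V)})\,d\nu,\qquad h\text{ bounded},\ w\in L^1(\nu),
\end{equation}
that is not identically zero on $\Q_V$. On finite state spaces, every law with a Lebesgue density is diffuse.

\begin{proposition}[Two environments suffice]\label{prop:generic}
Consider models with positive densities.
\begin{itemize}
\item[(i)] Fix arbitrarily the mechanisms of a set $B_0$ of stable nodes. If all other mechanisms are diffuse and independent across nodes and environments, then almost surely $B=B_0$ and Assumption~\ref{asm:persist} holds. If the mechanisms in $B_0$ are identical across environments, it suffices to draw one environment in this way and fix the others arbitrarily.
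\item[(ii)] For every $q^\circ\in\Q_V$ and $\lambda\in(0,1)$, there is a random $r\in\Q_V$ such that $(1-\lambda)q^\circ+\lambda r$ is diffuse.
\item[(iii)] Add to $\G$ a root $E$ that points to all nodes of $H$. Assumption~\ref{asm:persist} also holds if $S$ d-separates $V$ from $E$ for every invariant pair $(V,S)$.
\end{itemize}
\end{proposition}

For example, take any graph without hidden variables and $\cand=O$. One extra environment, in which only the propensity score is slightly and diffusely perturbed, identifies the ATE almost surely. For comparison, \cite{ramen} note that meeting (R3) by single-node interventions takes a number of environments linear in the number of variables. Part (iii) covers structured shifts, which need not be diffuse, under a faithfulness condition.

Finally, admitting any further pattern of stable nodes would destroy identification.

\begin{proposition}[Necessity of stable edges]\label{prop:nec}
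Let $\G$ and $B_0\subseteq\cand$ be such that some directed path from $T$ to $Y$ has its first two nodes outside $B_0$. There is a model on $\G$ with stable set $B_0$, positive densities and Assumptions~\ref{asm:node} and~\ref{asm:persist}, whose observed laws are also generated by a model that satisfies the conditions of Theorem~\ref{thm:sharp} and has a different ATE.
\end{proposition}

\subsection{Solving the optimization problem}

\paragraph{Search over orders}
The loss $J$ is a sum of terms, each depending on one pair $(V,S_V)$. Its minimizers are therefore shortest paths from $\emptyset$ to $O$ in the lattice of subsets, with $T$ added before $Y$. Finding one takes at most $(d+2)2^{d+1}$ invariance tests, a factor $d+2$ more than the subset search of RAMEN.

\paragraph{A plug-in estimator}
Suppose that each node takes finitely many values, at least two, that $Y\in[0,1]$, and that we have $n$ independent observations per environment. Put
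\[
m_f^e(s)=\E^e[f(V)\mid Z_S=s],\qquad \Delta(V,S)=\max_{e,e',f,s}|m_f^e(s)-m_f^{e'}(s)|,
\]
where $f$ is the identity if $V=Y$, and ranges over the indicators of the values of $V$ otherwise. Hats denote empirical versions. Given a threshold $\tau$, choose an order that maximizes the size of $\widehat B_\prec=\{V\in\cand:\widehat\Delta(V,S_V)\le\tau\}$. Let $\widehat\theta^e$ be $\widehat\psi_1^e(\prec,\widehat B_\prec)-\widehat\psi_0^e(\prec,\widehat B_\prec)$ clipped to $[-1,1]$, or $0$ if some cell is empty.

\begin{theorem}[Uniform root-$n$ estimation]\label{thm:finite}
Fix the mechanisms of a set $B$ of stable nodes for which Assumption~\ref{asm:edge} and case (a) or (b) of Theorem~\ref{thm:point} hold. Draw the vector of remaining mechanisms independently in each environment, from laws with Lebesgue density at most $\Gamma$. Suppose that all conditional probabilities in all mechanisms are at least $c>0$. For $\alpha\in(0,1)$ there are $K_1,K_2$, depending only on $\alpha$, $c$, $\Gamma$, $|\env|$ and the state spaces of the nodes, such that for all $n$ and all $\tau\ge K_1/\sqrt n$,
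\[
\max_{e\in\env}|\widehat\theta^e-\theta^e|\le K_2\tau
\]
with probability at least $1-\alpha$ over the mechanisms and the samples.
\end{theorem}

Under faithfulness alone, uniformly consistent inference on causal effects is impossible in general \cite{robins}; see \cite{zhao} for a recent study of weak edges. In Theorem~\ref{thm:finite}, a weak edge can still lead to a wrong order, but the bias of that order is at most a constant times its violation of invariance.

\section{Examples}\label{sec:examples}

We give three population calculations, each with two environments and $\cand=O$.

\paragraph{A mediator and one shifted node}
In Figure~\ref{fig:a}, let all variables be binary, with $\PP^e(T=1)=p_e\in(0,1)$, $p_1\ne p_2$, and
\[
\PP(M=1\mid T)=\tfrac14+\tfrac12T,\qquad \PP(Y=1\mid T,M)=\tfrac14(1+T+M).
\]
The ATE is $3/8$. RAMEN has the minimizers $\emptyset$ and $\{M\}$, with values $3/8$ and $1/4$. Our minimizers are $(T,M,Y)$ and $(T,Y,M)$, and both give $3/8$.

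\paragraph{Neither treatment nor outcome is invariant}
In Figure~\ref{fig:b}, let the densities be positive and all mechanisms except that of $M$ be independent and diffuse. Almost surely, every minimizer gives the ATE, which is the front-door contrast
\[
\E^e\Big[Y\,\frac{k_M(M\mid X_1,1)-k_M(M\mid X_1,0)}{k_M(M\mid X_1,T)}\Big].
\]
The only d-separation among the observed nodes and $E$ is that of $M$ from $E$ given $\{X_1,T\}$. This remains so if $X_1\to T$ is reversed, which makes $X_1$ a confounded mediator. The equivalence class therefore does not determine the effect, and Assumption~\ref{asm:edge} supplies the missing information.

\paragraph{An identified set with two points}
Let $X_1\to T\to Y$ and $X_1\to Y$, with positive densities, and let only $Y$ shift, diffusely. The minimizers are $(X_1,T,Y)$ and $(T,X_1,Y)$. Thus $\Theta$ consists of the adjusted and the unadjusted contrast, and by Theorem~\ref{thm:sharp} neither can be excluded.

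\section{Discussion and future work}

Doubly robust identification does not require the absence of mediators, an invariant treatment or outcome, or a valid adjustment set. When each causal edge out of the treatment has a stable endpoint and no node is spuriously invariant, the orders with the fewest shifting conditionals describe exactly what can be learned about the ATE.

Several limitations remain. Assumption~\ref{asm:edge} cannot be verified from the data, as Proposition~\ref{prop:nec} shows. The almost sure guarantee perturbs every node that is not stable, and for more structured shifts we rely on Proposition~\ref{prop:generic}(iii) or Theorem~\ref{thm:sharp}. The search is exponential in $d$, Theorem~\ref{thm:finite} is limited to finite state spaces and has non-explicit constants, and we have run no experiments. Rates for continuous covariates and a scalable relaxation of $J$ are left open.

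\begin{thebibliography}{99}\small
\bibitem{bns} R.~Bhattacharya, R.~Nabi and I.~Shpitser. Semiparametric inference for causal effects in graphical models with hidden variables. \emph{JMLR}, 2022.
\bibitem{boeken} P.~Boeken, P.~Forr\'e and J.~M. Mooij. Are Bayesian networks typically faithful? arXiv:2410.16004, 2024.
\bibitem{borriero} M.~Borriero, M.~Lupparelli, G.~M. Marchetti and V.~Vinciotti. Causal invariance in graphical models with latent variables. arXiv:2606.13281, 2026.
\bibitem{ramen} P.~De Bartolomeis, J.~Kostin, J.~Abad, Y.~Wang and F.~Yang. Doubly robust identification of treatment effects from multiple environments. \emph{ICLR}, 2025. We refer to arXiv:2503.14459.
\bibitem{fulcher} I.~R. Fulcher, I.~Shpitser, S.~Marealle and E.~J. Tchetgen Tchetgen. Robust inference on population indirect causal effects: the generalized front door criterion. \emph{JRSS B}, 2020.
\bibitem{ghassami} A.~Ghassami, N.~Kiyavash, B.~Huang and K.~Zhang. Multi-domain causal structure learning in linear systems. \emph{NeurIPS}, 2018.
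\bibitem{gu} Y.~Gu, C.~Fang, P.~B\"uhlmann and J.~Fan. Causality pursuit from heterogeneous environments via neural adversarial invariance learning. arXiv:2405.04715, 2024.
\bibitem{guonabi} A.~Guo and R.~Nabi. Average causal effect estimation in DAGs with hidden variables: beyond back-door and front-door criteria. arXiv:2409.03962, 2024.
\bibitem{jaber20} A.~Jaber, M.~Kocaoglu, K.~Shanmugam and E.~Bareinboim. Causal discovery from soft interventions with unknown targets: characterization and learning. \emph{NeurIPS}, 2020.
\bibitem{jaber19} A.~Jaber, J.~Zhang and E.~Bareinboim. Causal identification under Markov equivalence: completeness results. \emph{ICML}, 2019.
\bibitem{kivva} Y.~Kivva, S.~Akbari, S.~Salehkaleybar and N.~Kiyavash. Causal effect identification in heterogeneous environments from higher-order moments. arXiv:2506.11756, 2025.
\bibitem{ida} M.~H. Maathuis, M.~Kalisch and P.~B\"uhlmann. Estimating high-dimensional intervention effects from observational data. \emph{Annals of Statistics}, 2009.
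\bibitem{mazaheri} B.~Mazaheri, J.~Zhang and C.~Uhler. Relaxing faithfulness with intervention-only causal discovery. arXiv:2607.11816, 2026.
\bibitem{meek} C.~Meek. Strong completeness and faithfulness in Bayesian networks. \emph{UAI}, 1995.
\bibitem{montagna} F.~Montagna and F.~Locatello. Causal learning with the invariance principle. arXiv:2605.13589, 2026.
\bibitem{mooij} J.~M. Mooij, S.~Magliacane and T.~Claassen. Joint causal inference from multiple contexts. \emph{JMLR}, 2020.
\bibitem{pearl} J.~Pearl. Causal diagrams for empirical research. \emph{Biometrika}, 1995.
\bibitem{perry} R.~Perry, J.~von K\"ugelgen and B.~Sch\"olkopf. Causal discovery in heterogeneous environments under the sparse mechanism shift hypothesis. \emph{NeurIPS}, 2022.
\bibitem{peters} J.~Peters, P.~B\"uhlmann and N.~Meinshausen. Causal inference by using invariant prediction: identification and confidence intervals. \emph{JRSS B}, 2016.
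\bibitem{robins} J.~M. Robins, R.~Scheines, P.~Spirtes and L.~Wasserman. Uniform consistency in causal inference. \emph{Biometrika}, 2003.
\bibitem{shah} A.~Shah, K.~Shanmugam and M.~Kocaoglu. Front-door adjustment beyond Markov equivalence with limited graph knowledge. \emph{NeurIPS}, 2023.
\bibitem{shi} C.~Shi, V.~Veitch and D.~Blei. Invariant representation learning for treatment effect estimation. \emph{UAI}, 2021.
\bibitem{stt} I.~Shpitser and E.~J. Tchetgen Tchetgen. Causal inference with a graphical hierarchy of interventions. \emph{Annals of Statistics}, 2016.
\bibitem{squires} C.~Squires, Y.~Wang and C.~Uhler. Permutation-based causal structure learning with unknown intervention targets. \emph{UAI}, 2020.
\bibitem{tian} J.~Tian and J.~Pearl. A general identification condition for causal effects. \emph{AAAI}, 2002.
\bibitem{zhao} R.~Zhao. How long must an honest confidence interval be after causal discovery? Benign and malignant weak edges. arXiv:2611.30256, 2026.
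\end{thebibliography}

\clearpage
\appendix
\section*{Appendices}
\section{Methodology}

\subsection{Discussion of overlap}\label{app:overlap}

We show that (R1)--(R3), with positivity at the minimizers only, do not make every RAMEN estimand equal to the ATE. Let $p_1=1/4$ and $p_2=1/3$. In environment $e$, take independent bits $T,W,\eta\sim\mathrm{Ber}(p_e)$ and $I,F,N\sim\mathrm{Ber}(1/2)$. Coding tuples as integers and writing $\oplus$ for addition modulo two, set
\[
X_1=(W,F),\qquad Y=T+W+N,\qquad X_2=(I,\ W\oplus IT,\ F\oplus N\oplus\eta).
\]
Here $\pa(Y)=\{T,X_1\}$ and $\pa(X_2)=\{X_1,T,Y\}$, since $N=Y-T-W$. So (R1) and (R2) hold.

Let $S\subseteq\{T,X_1,X_2\}$. On the event $\{I=0,\ N=\eta\}$:
\begin{itemize}
\item $\E^e[T\mid Z_S]$ is $T$ if $T\in S$, and $p_e$ otherwise;
\item $\E^e[W\mid Z_S]$ is $W$ if $S$ contains a covariate, and $p_e$ otherwise;
\item $\E^e[N\mid Z_S]$ is $p_e$ if $S$ contains both covariates, and $1/2$ otherwise.
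\end{itemize}
Hence no set of covariates is invariant for $T$, and only $\{T,X_1\}$ and $\{T,X_2\}$ can be invariant for $Y$. Each of these determines $W$ and is independent of $N$, so both give the regression $T+W+1/2$. Thus (R3) holds, and the minimizers are $\{X_1\}$ and $\{X_2\}$. Both satisfy positivity.

At $\{X_2\}$ the residual terms of the RAMEN estimand have mean zero, and $\mu_1-\mu_0=1+I(1-2(W\oplus T))$. The estimand is therefore $1+(1-2p_e)^2/2$, whereas the ATE is $1$. The difficulty is that (R3) equates the two regressions at $t$ only on the event $\{T=t\}$, while adjustment also evaluates them on its complement. Overlap fails here, because $X$ determines $T$ when $I=1$.

\subsection{Proof of Theorem~\ref{thm:sharp}}

Call an order \emph{causal} if it is the restriction to $O$ of a topological order of $\G$. One exists because $Y$ is not an ancestor of $T$. Given all earlier nodes in a topological order, the law of a node is its mechanism. For a stable node this law (its mean, for $Y$) is almost surely a common function of the observed parents. Hence
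\begin{equation}\label{eq:causal}
B\subseteq B_\prec\quad\text{for every causal order }\prec .
\end{equation}
For $D\subseteq B\setminus\{T\}$, let $Y^{t,D}$ be the outcome obtained when the equations of the nodes in $D$ receive $t$ in place of $T$, and all other equations are unchanged.

\begin{lemma}\label{lem:formula}
Assume overlap. Let $\prec$ be causal and $D\subseteq B$. Then $\psi_t^e(\prec,D)$ equals $\E^e[Y^{\doop(T=t)}]$ if $T\in D$, and $\E^e[Y^{t,D}]$ if $T\notin D$. If every edge in Assumption~\ref{asm:edge} has an endpoint in $D$, it equals $\E^e[Y^{\doop(T=t)}]$ in both cases.
\end{lemma}

\begin{proof}
This is the argument for known graphs \cite{tian,bns}, adapted to our conditions. We omit $e$. If $T\in D$, then $\pi_t(S_T)=k_T(\{t\}\mid Z_{\pa(T)})>0$ a.s. The law under $\doop(T=t)$ thus has density $\one\{T=t\}/\pi_t(S_T)$ with respect to $\PP$.

Let $T\notin D$, and extend $\prec$ to a topological order. Among the nodes before $Y$, the modification changes only the mechanisms of those $C\in D$ with $T\prec C\prec Y$. The mechanism of such a $C$ is a version of its law given $Z_{S_C}$. Write $x$ for the value of $Z_{S_C\setminus\{T\}}$. Bayes' rule gives
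\[
k_C(dz_C\mid x,T=s)=\rho_C(s)\,\PP(dz_C\mid x),\qquad s\in\{0,1\}.
\]
By overlap, this holds for $\PP$-almost every $x$, and $0<\rho_C(s)<\infty$ a.s. So the modified mechanism has density $\rho_C(t)/\rho_C(T)$ with respect to the original one. By induction along the order, the modified law of the nodes before $Y$ is absolutely continuous with respect to the original law, with density the product in \eqref{eq:psi}. If $Y\notin D$, the mechanism of $Y$ is unchanged. If $Y\in D$, the mean of its modified mechanism equals $\mu_t$ a.s., again by overlap. In both cases $\psi_t(\prec,D)=\E[Y^{t,D}]$.

For the last claim with $T\notin D$, every child of $T$ among $Y$ and its ancestors lies in $D$. By induction along the order, $Y$ and its ancestors other than $T$ take the same values as under $\doop(T=t)$.
\end{proof}

\paragraph{The ATE belongs to $\Theta$.}
By \eqref{eq:causal} and Assumption~\ref{asm:node}, the minimizers are exactly the orders with $B_\prec=B$, and they include the causal orders. For a causal order, Lemma~\ref{lem:formula} and Assumption~\ref{asm:edge} give $\theta^e(\prec)=\theta^e$ for all $e$.

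\paragraph{Every element of $\Theta$ is attained.}
This part does not use Assumption~\ref{asm:edge} for the original model. Let $\prec$ be a minimizer. Give each $V\in O$ the parents $S_V$ and, in environment $e$, the mechanism $\PP^e(V\in\cdot\mid Z_{S_V})$. This model has the given observed laws.

If $T\notin B$, modify it as follows. Insert a hidden node $U$ just before $T$, with the former parents and mechanisms of $T$, and set $T\leftarrow U$. Let each later node outside $B$ use $U$ in place of $T$. Since $U=T$, the observed laws do not change.

In either case, each $V\in B=B_\prec$ has the observed parents $S_V$ and is stable in the new model. No other node is stable, by \eqref{eq:causal} applied to the new model, for which $\prec$ is causal. Overlap and Assumption~\ref{asm:node} depend only on the observed laws and the stable set, so they still hold. Assumption~\ref{asm:edge} holds because either $T$ is stable or all its children are. By Lemma~\ref{lem:formula}, the new ATE vector is $(\theta^e(\prec))_e$. \qed

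\subsection{Proof of Proposition~\ref{prop:ramen}}

(i) Assumption~\ref{asm:edge} was checked after its statement. Let $V\in B_\prec$. All $\PP^e$ are equivalent to $\nu$, so by (R3) the mean of $k_V^e$ equals a common function of $z_{S_V}$, $\nu$-a.e. By Fubini's theorem, it equals a common function of $z_{S_V\cap\pa(V)}$, $\nu$-a.e. Where the mean of $k_V^e$ differs from its $\nu$-average over the other parents, replace $k_V^e$ by its $\nu$-average over those parents. This change on a null set affects neither $\PP^e$ nor the ATE, and it makes $V$ stable. Assumption~\ref{asm:node} follows.

Every minimizer now has $B_\prec=B\ne\emptyset$. If $T\in B$, all minimizers use the same propensity score, by (R3). If $B=\{Y\}$, they use the same outcome regression $\nu$-a.e., hence at both values of $t$. So $\Theta$ is a single point, which is $\theta$ by Theorem~\ref{thm:sharp}.

(ii) By (R2) and \eqref{eq:causal}, every minimizer has $B_\prec\ne\emptyset$. If $T\in B_\prec$, then $S_T$ is a RAMEN minimizer whose pooled propensity score is correct in each environment. The augmentation terms then have mean zero, which leaves the first line of \eqref{eq:psi}. If $B_\prec=\{Y\}$, then $S_Y\setminus\{T\}$ is a RAMEN minimizer whose pooled regression is correct in each environment. The weighted residuals then have mean zero, which leaves $\E^e[\mu_1^e-\mu_0^e]=\theta^e(\prec)$. These expressions need positivity only at the set in question. \qed

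\subsection{Proof of Theorem~\ref{thm:point}}\label{app:point}

Fix $e$ and omit it. Let $\PP_*$ be the law $\PP_q$ with $q_V\equiv1$ for all $V\in H$. It is equivalent to $\nu$, and $d\PP_q/d\PP_*=\prod_{V\in H}q_V$.

For an invariant pair $(V,S)$, consider the residual $R=f(V)-m(Z_S)$. Here $f$ is the identity if $V=Y$ and any bounded function otherwise, and $m$ is the common conditional mean of $f(V)$. Assumption~\ref{asm:persist} says that
\begin{equation}\label{eq:moment}
\E_q[R\,g(Z_S)]=0\qquad\text{for all such }R,\text{ all bounded }g\text{ and all }q.
\end{equation}
The next lemma holds for any set $H$ of nodes whose mechanisms are being replaced.

\begin{lemma}\label{lem:key}
Suppose that $(V,S)$ satisfies \eqref{eq:moment}.
\begin{itemize}
\item[(i)] If $H'\subseteq H$ and $q_W\equiv1$ for all $W\in H'$, then $\E_q[R\mid Z_{S\cup H'}]=0$.
\item[(ii)] $V\notin H$, and there is no directed path $V\to V_1\to\dots\to V_r$ with $V_1,\dots,V_r\in H$ and $V_r\in S$.
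\end{itemize}
\end{lemma}

\begin{proof}
(i) For $W\in H'$, replace $q_W$ by $\one_{F_W}(z_W)/\nu_W(F_W)$, where $\nu_W(F_W)>0$. Then \eqref{eq:moment} gives $\E_q[R\,g(Z_S)\prod_{W\in H'}\one_{F_W}(W)]=0$. A monotone class argument concludes.

(ii) Choose $f$ that is not $\nu_V$-a.e.\ constant. Since $\PP_*$ is equivalent to a product measure and $V\notin S$, we have $\E_*[R^2]>0$. If $V\in H$, then (i) with $H'=H$ gives $R=0$ a.s., a contradiction.

Suppose that a path exists. As $\nu_{V_i}$ is not a point mass, there is a function $a_i$ with two nonzero values and $\int a_i\,d\nu_{V_i}=0$. For bounded $b$ and small $\lambda_1,\dots,\lambda_r$, the functions
\[
q_{V_1}=1+\lambda_1a_1(z_{V_1})\,b(z_V),\qquad
q_{V_i}=1+\lambda_i\frac{a_i(z_{V_i})}{a_{i-1}(z_{V_{i-1}})}\quad(2\le i\le r)
\]
are conditional densities. Put $q_W\equiv1$ elsewhere, and apply \eqref{eq:moment} with the test function $g(Z_S)/a_r(V_r)$. The left side is a polynomial in $\lambda$ that vanishes near zero. The product of the perturbations telescopes, so the coefficient of $\lambda_1\cdots\lambda_r$ is
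\begin{equation}\label{eq:coef}
\E_*[R\,b(V)\,g(Z_S)]=0 .
\end{equation}
Subtracting the cases $(b,g)=(f,1)$ and $(b,g)=(1,m)$ gives $\E_*[R^2]=0$, again a contradiction.
\end{proof}

By Lemma~\ref{lem:key}(ii), no node of $H$ belongs to any $B_\prec$. This is Assumption~\ref{asm:node}. By Theorem~\ref{thm:sharp}, it remains to show that $\psi_t(\prec,B)$ is the same for all orders with $B_\prec=B$. Fix such an order.

\paragraph{Case (a): $T\in H$.}
If $Y\in B$, put $A=S_Y$ and $\varphi(z)=\E[Y\mid Z_A=z_A]$. If $Y\notin B$, put $A=S_Y\cup\{Y\}$ and $\varphi(z)=z_Y$. In both cases $A$ is an initial segment of $\prec$ that contains $T$. Let $\kappa_C$ be the conditional density of $C$ given $Z_{S_C}$, and put
\[
\kappa(z)=\prod_{C\in A\cap B}\kappa_C(z_C\mid z_{S_C}).
\]
Let $A'$ consist of $A\cap H$ and all nodes that have a directed path to $A\cap H$ lying entirely in $H$.

\emph{Step 1: all parents of nodes in $A'$ lie in $A\cup A'$.} A parent in $H$ lies in $A'$ by definition. Suppose that a parent $C$ lies in $B\setminus A$. Then $A\subseteq S_C$, so there is a directed path from $C$ to $S_C$ whose later nodes all lie in $H$. This contradicts Lemma~\ref{lem:key}(ii) for the invariant pair $(C,S_C)$.

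\emph{Step 2: the law of $Z_{A\cup A'}$ under any $\PP_q$.} Let $q'$ equal $1$ on $A'$ and $q$ on $H\setminus A'$. Under $\PP_{q'}$, the vector $Z_{A'}$ has the product law $\nu_{A'}$. Go through the nodes $C\in A\cap B$ in the order $\prec$. The set $S_C\cup A'$ consists of $A'$ and the earlier stable nodes, and by Lemma~\ref{lem:key}(i) the density of $C$ given $Z_{S_C\cup A'}$ is $\kappa_C$. Hence $Z_{A\cup A'}$ has density $\kappa$ under $\PP_{q'}$. Also $\E_{q'}[Y\mid Z_{A\cup A'}]=\varphi(Z)$, by the same lemma if $Y\in B$ and trivially otherwise.

By Step 1, $d\PP_q/d\PP_{q'}=\prod_{V\in A'}q_V$ is a function of $Z_{A\cup A'}$. So under $\PP_q$ this vector has density $\kappa\prod_{V\in A'}q_V$, and
\begin{equation}\label{eq:rep}
\E_q[Y\,\one\{T=t\}]=\int\one\{z_T=t\}\,\varphi(z)\,\kappa(z)\prod_{V\in A'}q_V(z)\,d\nu(z).
\end{equation}

\emph{Step 3: flipping the treatment.} Let $z^t$ be $z$ with its $T$-coordinate set to $t$, and let $\sigma z$ be $z$ with that coordinate flipped. By Bayes' rule, the product in \eqref{eq:psi} equals $\kappa(Z^t)/\kappa(Z)$, since the factors with $C\prec T$ cancel. Also $\widetilde Y_t=\varphi(Z^t)$. Step 2 for the true mechanisms gives
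\[
\psi_t(\prec,B)=\int\varphi(z^t)\,\kappa(z^t)\prod_{V\in A'}k_V(z)\,d\nu(z).
\]
For $V\in H$, put $\tilde q_V(z)=k_V(\sigma z)$, which belongs to $\Q_V$. Split the integral according to whether $z_T=t$. On the part where $z_T\ne t$ we have $z^t=\sigma z$, and we substitute $z\mapsto\sigma z$, which preserves $\nu$. Applying \eqref{eq:rep} to each part yields
\begin{equation}\label{eq:free}
\psi_t(\prec,B)=\E[Y\,\one\{T=t\}]+\E_{\tilde q}[Y\,\one\{T=t\}].
\end{equation}
The right side does not involve $\prec$.

\paragraph{Case (b): $T\in B$.}
By Lemma~\ref{lem:key}(i), $\pi_t(S_T)=\PP_*(T=t\mid Z_{S_T\cup H})$. The density of $\PP_*$ is $\prod_{C\in B}k_C$. Each factor involves stable nodes from only one component of the subgraph induced by $B$, so these components are independent given $Z_H$. The component of $T$ lies in $\{T,Y\}$ and is therefore disjoint from $S_T$. Hence $\pi_t(S_T)=\PP_*(T=t\mid Z_H)$, $\nu$-a.e., which does not involve $\prec$. \qed

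\subsection{Proof of Proposition~\ref{prop:generic}}

(i) Define $\PP_q^e$ with $H$ the complement of $B_0$. Fix a pair $(V,S)$, a diffuse environment $e$, and some $e'\ne e$. Condition on all environments other than $e$. Put $m(Z_S)=\E^{e'}[f(V)\mid Z_S]$ and
\[
\Lambda(q)=\E_q^e\big[(f(V)-m(Z_S))\,g(Z_S)\big].
\]
As a function of one mechanism $q_W$, this has the form \eqref{eq:L}. To see it, integrate out the nodes after $W$ in a topological order, condition the earlier ones on $Z_{\pa(W)}$, and let $w$ be the density of $Z_{\pa(W)}$.

Suppose that $\Lambda(q^\circ)\ne0$ for some $f$, $g$ and $q^\circ$. Replace the coordinates of $q^\circ$ one at a time by the random mechanisms $k_W^e$. At each step, the functional of the coordinate being replaced is not identically zero and is independent of $k_W^e$. By diffuseness, the value stays nonzero almost surely. At the end, $m$ is not a conditional mean of $f(V)$ under $\PP^e$. Since $\PP^e$ and $\PP^{e'}$ are equivalent, $(V,S)$ is not invariant.

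Thus, almost surely, either $(V,S)$ is not invariant or \eqref{eq:moment} holds in environment $e$. These events are measurable, since it is enough to check countable determining classes of $f$ and $g$, and countable $L^1(\nu)$-dense subsets of the $\Q_W$. Now take a union over the finitely many pairs and environments. If the mechanisms in $B_0$ are identical, then $\PP_q^e$ does not depend on $e$, so one diffuse environment is enough. Finally, Lemma~\ref{lem:key}(ii) shows that no node outside $B_0$ has an invariant pair, so $B=B_0$.

(ii) Let $(r_i)$ be an $L^1(\nu)$-dense sequence in $\Q_V$. Let $\xi_i$ be independent and uniform on $(0,2^{-i})$, and put $r=\sum_i\xi_ir_i/\sum_i\xi_i$. Then $L((1-\lambda)q^\circ+\lambda r)=0$ if and only if
\[
\sum_i\xi_i\big[(1-\lambda)L(q^\circ)+\lambda L(r_i)\big]=0 .
\]
This has probability zero unless every bracket vanishes. In that case $L$ is constant on the $r_i$. By dominated convergence $L$ is continuous on $\Q_V$, so it is constant there, and the vanishing brackets force the constant to be zero.

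(iii) Let $E$ be a fair coin that selects between $\PP^e$ and $\PP_q^e$. The joint law is Markov with respect to the enlarged graph, so $V$ is independent of $E$ given $Z_S$. The two laws thus share a conditional law of $V$ given $Z_S$. Since $\PP_q^e\ll\PP^e$, every version under $\PP^e$ is valid under $\PP_q^e$. \qed

\subsection{Proof of Proposition~\ref{prop:nec}}

Make all nodes binary. Let each node on the path after $T$ copy its predecessor with probability $3/4$ and flip it otherwise, and let all other nodes be fair coins. The ATE is positive, and no mechanism in $B_0$ depends on $T$. In each environment, perturb the mechanisms outside $B_0$ independently, diffusely, and so slightly that the ATE stays positive.

If a node $C\in B_0$ on the path has a hidden predecessor on the path, this construction does not make $C$ stable. A stable node ignores its hidden parents, so we use the convention that $\G$ has no edges from hidden nodes into $B_0$; the proposition is to be read with this convention. All nodes of $B_0$ are then stable. By Proposition~\ref{prop:generic}(i) and Lemma~\ref{lem:key}(ii), almost every draw has stable set $B_0$ and satisfies Assumptions~\ref{asm:node} and~\ref{asm:persist}.

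Since no mechanism in $B_0$ depends on $T$, the law of $Y^{t,B_0}$ does not depend on $t$. Lemma~\ref{lem:formula} for a causal order gives $0\in\Theta$. The second part of the proof of Theorem~\ref{thm:sharp} provides the required model, with ATE zero. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}

Let $H$ be the complement of the given set $B$, let $p$ be the number of nodes, and take all $\nu_V$ uniform. All constants, including those in $O(\cdot)$, depend only on the quantities listed in the theorem. Since there are finitely many graphs and sets $B$, they need not depend on either.

\paragraph{Step 1: approximate invariance persists.}
Consider functions $\Lambda$ on $\prod_{V\in H}\Q_V$ that are affine in each $q_V$. Those with $\sup|\Lambda|=1$ form a compact set. For each of them, the volume of $\{|\Lambda|\le\gamma\}$ tends to zero with $\gamma$, since a nonzero polynomial vanishes on a null set. The convergence is uniform by compactness, because $\sup|\Lambda-\Lambda'|\le\gamma$ implies $\{|\Lambda'|\le\gamma\}\subseteq\{|\Lambda|\le2\gamma\}$.

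Apply this to the finitely many functions
\[
\Lambda(q)=\E_q^e\big[(f(V)-m_f^{e'}(s))\,\one\{Z_S=s\}\big],\qquad e'\ne e .
\]
Each is independent of $k_H^e=(k_V^e)_{V\in H}$, whose density is at most $\Gamma$. So there is a constant $\gamma>0$ such that, with probability at least $1-\alpha/2$, all of them satisfy $\gamma\sup|\Lambda|\le|\Lambda(k_H^e)|\le\Delta(V,S)$. On this event, with $R=f(V)-m_f^e(Z_S)$,
\begin{equation}\label{eq:approx}
\sup_q\big|\E_q^e[R\,g(Z_S)]\big|=O\big(\Delta(V,S)\,\|g\|_\infty\big).
\end{equation}

\paragraph{Step 2: a quantitative form of Lemma~\ref{lem:key}.}
Use \eqref{eq:approx} in place of \eqref{eq:moment}. Taking singletons for the sets $F_W$ in part (i) gives
\begin{equation}\label{eq:approx2}
\E_q^e\big[R\,\one\{Z_{S\cup H'}=z\}\big]=O(\Delta(V,S))\qquad\text{whenever }q\equiv1\text{ on }H' .
\end{equation}
If $V\in H$, this yields $\E_*[R^2]=O(\Delta(V,S))$. If there is a path as in part (ii), the polynomial in that proof is $O(\Delta(V,S))$ on a cube of constant side. So is its coefficient \eqref{eq:coef}, and again $\E_*[R^2]=O(\Delta(V,S))$. On the other hand, $\E_*[R^2]$ is at least a positive constant, because $f$ is not constant and each cell has $\PP_*$-probability at least $c^p$. There is thus a constant $\Delta_0>0$ such that $\Delta(V,S)<\Delta_0$ implies the conclusion of Lemma~\ref{lem:key}(ii).

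\paragraph{Step 3: the selected order.}
By clipping, the claim is trivial when $\tau$ exceeds a constant $\tau_0$, so assume $\tau\le\tau_0$, with $\tau_0<\Delta_0/2$ small. By Hoeffding's inequality, with probability at least $1-\alpha/2$ all cell frequencies are within $O(n^{-1/2})$ of the cell probabilities, which are at least $c^p$. The quantities $\Delta(V,S)$ and $\psi_t^e(\prec,D)$ are Lipschitz functions of the cell probabilities on the region where all are at least $c^p/2$. For $K_1$ large, they are therefore all estimated to within $\tau$.

Every $V\in\widehat B_\prec$ then has $\Delta(V,S_V)\le2\tau<\Delta_0$, so $\widehat B_\prec\subseteq B$ by Step 2. Equality holds for a causal order, by \eqref{eq:causal}. Hence the selected order has $\widehat B_\prec=B$, and $\Delta(C,S_C)\le2\tau$ for all $C\in B$.

\paragraph{Step 4: the bias of the selected order.}
Repeat Appendix~\ref{app:point}, with $\kappa_C$ and $\varphi$ computed in environment $e$. In case (a), Step 1 there holds unchanged, since it uses only the conclusion of Lemma~\ref{lem:key}(ii). In Step 2 there, each conditioning event has $\PP_{q'}$-probability at least $c^p$, because every node it involves has a stable or a uniform mechanism. By \eqref{eq:approx2}, each conditional density and the conditional mean of $Y$ are thus correct up to $O(\tau)$, uniformly in $q$. All densities and weights are bounded by constants. Hence the density of $Z_{A\cup A'}$, and then \eqref{eq:rep} and \eqref{eq:free}, are correct up to $O(\tau)$. In case (b), \eqref{eq:approx2} gives $\pi_t^e(S_T)=\PP_*(T=t\mid Z_H)+O(\tau)$ in the same way.

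These bounds apply both to the selected order and to a causal order $\prec_0$. Therefore $\psi_t^e(\prec,B)=\psi_t^e(\prec_0,B)+O(\tau)$. By Lemma~\ref{lem:formula}, $\psi_t^e(\prec_0,B)=\E^e[Y^{\doop(T=t)}]$. Adding the estimation error from Step 3 completes the proof. \qed

\end{document}
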